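\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\df}{\operatorname{df}}

\title[Parabolic SPDEs with arbitrary noise covariance]{Identifying and Estimating the Operator of a Parabolic SPDE under an Arbitrary Noise Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
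\subjclass{60H15, 60G30, 62G05, 62G10, 35R60}
\keywords{Stochastic partial differential equations, colored noise, singularity of Gaussian measures, diffusivity estimation, minimax rates, infill asymptotics}

\begin{document}

\begin{abstract}
We show that the differential operator of a linear parabolic stochastic partial differential equation is identifiable on a fixed time interval under every additive trace-class noise that gives the solution full support. Different diffusivity or velocity fields yield mutually singular path laws, and so do different reaction coefficients in dimension at least two. The noise may be infinitely smooth or have rank one. The proof rests on a sharp lower bound for the Kullback--Leibler divergence in which the noise covariance does not appear. For smooth coefficients, we then construct an estimator and a goodness-of-fit test from $n$ snapshots that use no model for the noise. Under a one-sided polynomial bound on the covariance, the diffusivity is estimated at the minimax rate, up to a factor $\sqrt{\log n}$, in dimensions one and two.
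\end{abstract}
\maketitle

\section{Introduction and preliminaries}

\subsection{Introduction}
A linear parabolic stochastic partial differential equation (SPDE) is specified by a differential operator and by the spatial covariance of the noise. The operator usually carries the physical meaning. The covariance collects what has not been modeled, and little may be known about it. Petersson and Schroers \cite{PS} showed that the covariance can be estimated and tested without a model for the operator, and they proposed this as a step to be taken before the operator is estimated. In this article we treat the second step. If the covariance has no particular structure, can the operator be recovered at all, and how accurately?

We study the equation
\begin{equation}\label{eq:spde}
\mathrm{d}X_t+AX_t\dd t=\mathrm{d}W_t,\quad t\in[0,1],\qquad Au=-\nabla\cdot(a\nabla u)+b\cdot\nabla u+cu,
\end{equation}
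on a bounded Lipschitz domain $\cD\subset\R^d$, $d\in\{1,2,3\}$. The diffusivity matrix $a$, the velocity $b$ and the reaction coefficient $c$ are unknown functions of space. The Wiener process $W$ has an unknown trace-class covariance $Q$.

For diagonalizable equations, Huebner and Rozovskii \cite{HR} found that the coefficient of a term of order $p$ is identifiable in finite time exactly when $p+d/2\ge1$. Their argument accumulates information over independent modes. A general covariance destroys this independence, and it could conceivably destroy the information as well. Our first result shows that it does not. Let $S$ be the semigroup generated by $-A$, and suppose that the law of $X_1$ has full support. Then the path laws satisfy
\begin{equation}\label{eq:info}
\KL(\Prob_{A,Q}\,\|\,\Prob_{A',Q'})\ge\frac12\int_0^1(1-t)\sum_j|\chi_j(t)|^2\dd t,
\end{equation}
where the $\chi_j(t)$ are the eigenvalues of $S(t/2)(A'-A)S(t/2)$. The right-hand side does not involve the noise, and equality holds in the diagonalizable case. The classical setting is therefore the least informative one. We deduce that the condition $p+d/2\ge1$ suffices for identifiability under every such noise, also for variable coefficients.

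Our second result concerns estimation from snapshots at the times $0,1/n,\dots,1$. We construct an estimator whose error is bounded in terms of an observable local rank, with no condition on $Q$ besides a bound on its trace. Suppose in addition that $Q$ dominates a Mat\'ern covariance of some order, and that the coefficients have $\beta$ derivatives, with $\beta$ large relative to that order. For $d\le2$ we then obtain
\[
\|\hat a-a\|_\infty=\mathcal O_{\Prob}\Big(\big(n^{-1-d/2}\log^2n\big)^{\beta/(2\beta+d)}\Big),
\]
and we prove that this is optimal up to a factor $\sqrt{\log n}$. No matching upper bound on $Q$ is needed, so adding an arbitrary independent noise does not change the rate. Even a single Brownian motion with a generic rough spatial profile gives the rate $n^{-1/2}\log n$.

Both results use that whitening the noise acts on the dynamics by a similarity transformation. Norms can change arbitrarily under such a transformation, but eigenvalues and traces do not change. For \eqref{eq:info} we combine Girsanov's formula with Schur's eigenvalue inequality. The estimator uses the trace of a local ridge autoregression. The main step in its construction is to find local measurements that follow an almost closed autoregression for all admissible coefficients at once.

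Earlier work on estimating $A$ in finite time imposes structure on the noise. The spectral approach was extended to noncommuting operators with white noise in \cite{LR}; see \cite{Cia} for a survey. The local measurement approach of Altmeyer and Rei{\ss} \cite{AR} is the closest to ours. It allows an unknown noise operator, provided that this operator has a nondegenerate local scaling limit (see also \cite{ACP,JR}). Results that pool many locations, such as \cite{ATW,ST,PR}, assume white noise. So does \cite{HT}, which obtains the parametric rate $n^{-3/4}$ for $d=1$, the limit of our rate as $\beta\to\infty$. In \cite{TKU} the covariance is diagonal with an unknown damping parameter. Criteria for the equivalence of Ornstein--Uhlenbeck laws, as in \cite{Pes}, are expressed through $Q$. The works \cite{BSV,PS} allow a general covariance, but they estimate $Q$ and not $A$. We are not aware of an earlier bound of the type \eqref{eq:info}, or of rates under a one-sided condition on $Q$.

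Some questions remain open. For infinitely smooth noise we prove pairwise singularity, but we do not obtain a consistent estimator. For $d=3$ we obtain the rate $n^{-1}\log^2n$ and do not know whether it is optimal. The estimator also requires accurate spatial data, and we do not treat measurement errors.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:ident} contains the identifiability results. The local measurements are introduced in Section~\ref{sec:sampling}. Section~\ref{sec:asymp} gives the estimator, its rates and the lower bound, and Section~\ref{sec:test} gives the test. The proofs are in Appendix~\ref{sec:proofs}.

\subsection{Preliminaries and notation}\label{sec:prelim}
Let $H=L^2(\cD)$. Let $V=H^1_0(\cD)$ for Dirichlet and $V=H^1(\cD)$ for Neumann boundary conditions; this choice is fixed throughout. Spaces are complexified when necessary. We write $\|\cdot\|$ for the norm of $H$ and for operator norms, and $\|\cdot\|_{\cL_p}$ for Schatten norms, so that $\cL_2$ is the Hilbert--Schmidt class. Further, $(u\otimes v)f=\langle f,v\rangle u$ and $u^{\otimes2}=u\otimes u$. The norm $\|\cdot\|_\infty$ is taken over $\cD$, and $H^{-\sigma}$ is the dual of $H^\sigma_0(\cD)$. The letter $C$ denotes constants that may change between occurrences, and $x\lesssim y$ means $x\le Cy$.

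We always assume that $a$ is symmetric and uniformly positive definite, that $a$ and $b$ are Lipschitz, and that $c$ is continuous on $\bar\cD$. The operator $A\colon V\to V^*$ is given by
\[
\langle Au,f\rangle=\int_\cD\big(a\nabla u\cdot\nabla f+(b\cdot\nabla u)f+cuf\big)\dd x .
\]
Then $-A$ generates an analytic semigroup $S$ on $H$, and for $0<t\le1$
\begin{equation}\label{eq:sg}
\|S(t)\|+t^{1/2}\|S(t)\|_{\cL(H,V)}+t\|AS(t)\|+t^{d/4}\|S(t)\|_{\cL(H,L^\infty)}\le C .
\end{equation}
The same holds for $A^*$ and $S^*$; see \cite[Chapters 1 and 6]{Ouh}. By duality, $S(t)$ and $S(t)^*$ extend to $V^*$. If $X_0\in L^2(\Omega,H)$ is independent of $W$, then \eqref{eq:spde} has the solution $X_t=S(t)X_0+\int_0^tS(t-r)\dd W_r$, and
\begin{equation}\label{eq:energy}
\E\sup_{t\le1}\|X_t\|^2+\E\int_0^1\|X_t\|_V^2\dd t\lesssim\E\|X_0\|^2+\tr Q ,
\end{equation}
see \cite[Chapter 4]{LiuR}. The constant depends only on the ellipticity constant and the supremum norms of the coefficients.

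\section{Identifiability under perfect observations}\label{sec:ident}

In this section the whole path is observed and $X_0$ is deterministic. We write $\Prob_{A,Q}$ for the Gaussian law of $X$ on $C([0,1],H)$. The data carry no information about the action of $A$ on directions that the solution never visits. The following assumption excludes such directions.

\begin{assumption}\label{ass:supp}
If $f\in H$ and $Q^{1/2}S(t)^*f=0$ for all $t>0$, then $f=0$. Equivalently, the law of $X_1$ has full support in $H$.
\end{assumption}

\begin{example}
Assumption~\ref{ass:supp} holds for every injective $Q$, however fast its eigenvalues decay. This includes the squared exponential kernel. It can also hold for very degenerate noise. If $A$ is self-adjoint with simple spectrum and eigenbasis $(e_j)$, it holds for $Q=g^{\otimes2}$ whenever $\langle g,e_j\rangle\ne0$ for all $j$.
\end{example}

Let $A'$ be a second operator, with coefficients $(a',b',c')$, and let $Q'$ be any trace-class covariance. By \eqref{eq:sg}, the operator
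\[
T(t)=S(t/2)(A'-A)S(t/2)
\]
is Hilbert--Schmidt on $H$. Let $\chi_j(t)$ be its nonzero eigenvalues, repeated according to algebraic multiplicity.

\begin{theorem}\label{thm:info}
If $(A,Q)$ satisfies Assumption~\ref{ass:supp}, then \eqref{eq:info} holds.
\end{theorem}

\begin{remark}[Equality]\label{rem:eq}
Let $A$ and $A'$ be self-adjoint, and let $(\lambda_j,e_j)$ be the eigenpairs of $A$. Then
\[
\sum_j|\chi_j(t)|^2=\sum_{j,l}\langle(A'-A)e_j,e_l\rangle^2e^{-(\lambda_j+\lambda_l)t}.
\]
Suppose that $X_0=0$, that $Q=Q'$ is injective, and that $A'$ and $Q$ are diagonal in $(e_j)$. The coordinates of $X$ are then independent Ornstein--Uhlenbeck processes. Summing their divergences shows that \eqref{eq:info} is an equality.
\end{remark}

Estimating the right-hand side of \eqref{eq:info} for small $t$ gives our main identifiability result.

\begin{theorem}\label{thm:ident}
Let $(A,Q)$ satisfy Assumption~\ref{ass:supp}. Then $\Prob_{A,Q}$ and $\Prob_{A',Q'}$ are mutually singular in each of the following cases.
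\begin{enumerate}[label=(\Alph*)]
\item $d=1$ and $(a,b,Q)\ne(a',b',Q')$.
\item $d\ge2$ and $(a,b,c,Q)\ne(a',b',c',Q')$.
\end{enumerate}
\end{theorem}

\begin{remark}[Sharpness]
Let $A=1-\Delta_\cD$, where $\Delta_\cD$ is the Laplacian, and let $X_0=0$. For $d=1$, $A'=A+1$ and $Q=Q'=A^{-1}$, the divergence is finite by Remark~\ref{rem:eq}. Hence $c$ cannot be included in (A). For $A'=2A$ and $Q=Q'=e_1^{\otimes2}$, both solutions are scalar Ornstein--Uhlenbeck processes with equivalent laws. Hence Assumption~\ref{ass:supp} cannot be dropped.
\end{remark}

\section{Sampling setting}\label{sec:sampling}

From now on we observe $X_{i\Delta}$, $i=0,\dots,n$, with $\Delta=1/n$. We use only finitely many local measurements of each snapshot. They depend on an exponent $s>0$, a small constant $\kappa\in(0,1)$ and a bandwidth $h=h_n$ with
\begin{equation}\label{eq:h}
n^{-1/4}\le h\le1/\log n,\qquad(h\sqrt n)^d\le n/\log^2n .
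\end{equation}
The exponent sets the sensitivity: we aim to resolve noise components of variance $n^{-s}$ or more. Put
\[
k=\lfloor\kappa h\sqrt n\rfloor,\qquad\zeta=n^{-s-2},\qquad J=\lceil\log_2(1/\zeta)\rceil,\qquad R=\lfloor k/J\rfloor .
\]

A \emph{window} is a pair $w=(x_0,\omega)$. Here $x_0\in h\mathbb Z^d$ is such that the cube $x_0+[-h,h]^d$ lies in $\cD$. The direction $\omega$ is a coordinate unit vector or the normalized sum of two of them. There are at most $Cn^{3/4}$ windows. We often omit $w$ from the notation.

Let $\cP(\mu,D)$ be the space of complex polynomials on $[-1,1]^d$ that have degree at most $D$ in each variable and are divisible by $\prod_l(1-y_l^2)^\mu$. We extend them by zero. For $j=0,\dots,J$ define
\[
F_j=\Big\{x\mapsto e^{\ii\sqrt n\,\omega\cdot x}\,p\Big(\frac{x-x_0}h\Big):\ p\in\cP(k-2j,\,3k+jR)\Big\}.
\]
These spaces increase with $j$. We have $\dim F_0=(k+1)^d$, and $F:=F_J$ has dimension at most $(4k+1)^d$. A second-order differential operator with polynomial coefficients of degree at most $R$ maps $F_j$ into $F_{j+1}$.

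Let $P_j$ be the orthogonal projection onto $F_j$, with $P_{-1}=0$ and $P=P_J$. The measurements in the window are
\[
Y_i=\Phi PX_{i\Delta}\in F,\qquad\text{where}\quad\Phi=\sum_{j=0}^J2^{-j}(P_j-P_{j-1})\in\cL(F).
\]
Two lemmas describe their properties. The first says that all functions in $F$ oscillate at nearly the same frequency.

\begin{lemma}\label{lem:bern}
For every multi-index $\alpha$ there is a constant $C_\alpha$, independent of $\kappa$, such that for all large $n$ and all $f\in F$
\[
\|n^{-|\alpha|/2}\partial^\alpha f-(\ii\omega)^\alpha f\|\le C_\alpha\kappa\|f\| .
\]
\end{lemma}

The second says that the weights in $\Phi$ make $F$ almost invariant, while conjugation by $\Phi$ costs only a constant factor. Exponential weights are used in a similar way for decay estimates in \cite{CT}.

\begin{lemma}\label{lem:conj}
Let $\beta>2s+7$ be an integer. Let $\cG=\sum_{|\alpha|\le2}g_\alpha\partial^\alpha$, where the $g_\alpha$ lie in a fixed bounded subset of $C^{\beta-1}(\R^d)$. Then for all large $n$, all windows and all $z\in\mathbb C$,
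\begin{align}
\|(I-P)\Delta\cG\Phi\|&\lesssim\zeta,\label{eq:leak}\\
\|\Phi^{-1}P\Delta\cG\Phi-z\|&\le4\|(\Delta\cG-z)|_F\|+\Delta .\label{eq:conj}
\end{align}
\end{lemma}

\begin{remark}[Local averages]
Suppose that we only observe local averages on a nondegenerate mesh of size $h'$, as in \cite[Section 3]{PS}. By Lemma~\ref{lem:bern} and \cite[Lemma 3.4]{PS}, this changes $Y_i$ by at most $Ch'\sqrt n\|X_{i\Delta}\|$. The proofs allow for errors of size $C\zeta\|X_{i\Delta}\|$; see \eqref{eq:pert}. All upper bounds therefore remain valid if $h'\le n^{-s-5/2}$.
\end{remark}

\section{Asymptotic theory}\label{sec:asymp}

\subsection{Regularity conditions}
Fix an integer $\beta$ and a constant $M\ge2$. Let $\Theta$ be the set of coefficients $\theta=(a,b,c)$ on $\R^d$ such that $a\ge M^{-1}I$ and all entries have continuous derivatives of orders $0,\dots,\beta$ bounded by $M$. We write $A_\theta$ for the corresponding operator.

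\begin{assumption}\label{ass:reg}
We have $A=A_\theta$ with $\theta\in\Theta$. Moreover, $\tr Q\le M$ and $\E\|X_0\|^2\le M$.
\end{assumption}

The rates depend on the noise only through its \emph{local rank}
\[
r_n(Q)=\min_w\#\{\text{eigenvalues of }P_0QP_0\text{ that are at least }n^{-s}\}.
\]
This number is monotone in $Q$, so adding an independent noise cannot decrease it.

\begin{example}[Covariances with a polynomial lower bound]\label{ex:poly}
For an integer $\sigma>d/2$, let $\cQ_\sigma$ be the class of covariances with
\[
\langle Qf,f\rangle\ge M^{-1}\|f\|_{H^{-\sigma}}^2,\qquad f\in H .
\]
Up to the constant, this says that $Q^{1/2}(H)$ contains $H_0^\sigma(\cD)$. For large $M$ the class contains a given Mat\'ern covariance of smoothness $\nu\le\sigma-d/2$, and also $(1-\Delta_\cD)^{-\gamma}$ for $d/2<\gamma\le\sigma$. It contains every covariance that dominates one of its members.

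For $f\in F_0$, Lemma~\ref{lem:bern} gives $\|f\|^2\le\|f\|_{H^\sigma}\|f\|_{H^{-\sigma}}\lesssim n^{\sigma/2}\|f\|\|f\|_{H^{-\sigma}}$. If $s>\sigma$, it follows that $r_n(Q)=(k+1)^d$ for all large $n$ and all $Q\in\cQ_\sigma$.
\end{example}

\begin{example}[A single Brownian motion]\label{ex:one}
Let $g$ be drawn from a centered Gaussian law with covariance in $\cQ_\sigma$, and let $s\ge\sigma+4$. Fix a unit vector $f\in F_0$ for each $n$ and each window. Since $\E|\langle g,f\rangle|^2\gtrsim n^{-\sigma}$, the event $|\langle g,f\rangle|^2<n^{1/4-s}$ has probability at most $Cn^{-15/8}$. These probabilities are summable over all windows and all $n$. Hence, for almost every $g$, each $Q$ that dominates a positive multiple of $g^{\otimes2}$ has $r_n(Q)\ge1$ for all large $n$.
\end{example}

\subsection{Convergence rates}
In each window, define the matrix
\[
L_\theta=\Phi^{-1}P\Delta A_\theta^*\Phi\in\cL(F).
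\]
It depends only on the coefficients in the cube of the window. We will see that $(Y_i)$ is almost an autoregression with transition matrix $e^{-L_\theta^*}$. Its innovation covariance is unknown and may be singular.

To make the regressors almost independent of the innovations, we thin the sample. Put $\ell=\lceil2M\log(1/\zeta)\rceil$, $m=\lfloor n/(\ell+1)\rfloor$ and $i_j=j(\ell+1)$. With the ridge parameter $\tau=n^{-s-1}$, define
\begin{gather*}
\hat C=\frac1m\sum_{j=1}^mY_{i_j-1}^{\otimes2},\qquad\hat\Gamma=\frac1m\sum_{j=1}^mY_{i_j}\otimes Y_{i_j-1},\qquad\hat r_w=\tr\big[\hat C(\hat C+\tau)^{-1}\big],\\
Z_w(\theta)=\tr\big[(\hat\Gamma-e^{-L_\theta^*}\hat C)(\hat C+\tau)^{-1}\big],\qquad\Lambda_n(\theta)=\max_w\frac{|Z_w(\theta)|}{\sqrt{1+\hat r_w}} .
\end{gather*}
Let $\hat\theta=(\hat a,\hat b,\hat c)$ minimize $\Lambda_n$ over $\Theta$ up to an error $\Delta$. A measurable choice is the first such element of a fixed sequence that is dense in $\Theta$ for the $C^1(\bar\cD)$ norm. We write $\hat r=\min_w\hat r_w$ and measure errors by
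\[
\rho_n(\theta,\theta')=\|a-a'\|_\infty+n^{-1/2}\|b-b'\|_\infty .
\]

\begin{theorem}\label{thm:upper}
Let $\beta>2s+7$, let $h$ satisfy \eqref{eq:h}, and fix $\kappa$ small enough in terms of $\beta$, $M$ and $\cD$. There are constants $C$ and $n_0$ such that, for $n\ge n_0$ and every model satisfying Assumption~\ref{ass:reg}, the following holds with probability at least $1-C/n$.
\begin{enumerate}[label=(\Alph*)]
\item With no further condition on $Q$,
\[
\rho_n(\hat\theta,\theta)\le C\Big(h^\beta+\frac{\log n}{\sqrt n}\,\frac{\sqrt{1+\hat r}}{\hat r}\Big).
\]
\item If $r_n(Q)\ge1$, then $\hat r\ge r_n(Q)/C$ and
\begin{equation}\label{eq:rate}
\rho_n(\hat\theta,\theta)\le C\Big(h^\beta+\frac{\log n}{\sqrt{n\,r_n(Q)}}\Big).
\end{equation}
\end{enumerate}
\end{theorem}

Inserting Examples~\ref{ex:poly} and~\ref{ex:one} into \eqref{eq:rate} gives explicit rates. Each bandwidth below satisfies \eqref{eq:h} for large $n$.

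\begin{corollary}\label{cor:rates}
In the setting of Theorem~\ref{thm:upper}, the following bounds hold for large $n$ with probability at least $1-C/n$.
\begin{enumerate}[label=(\Alph*)]
\item Let $d\le2$, $s>\sigma$ and $h=(n^{-1-d/2}\log^2n)^{1/(2\beta+d)}$. Uniformly over $Q\in\cQ_\sigma$,
\[
\rho_n(\hat\theta,\theta)\le C\big(n^{-1-d/2}\log^2n\big)^{\beta/(2\beta+d)} .
\]
\item Let $d=3$, $s>\sigma$ and $(h\sqrt n)^3=n/\log^2n$. Uniformly over $Q\in\cQ_\sigma$, we have $\rho_n(\hat\theta,\theta)\le Cn^{-1}\log^2n$.
\item Let $h=n^{-1/4}$, and let $s$ and $Q$ be as in Example~\ref{ex:one}. Then $\|\hat a-a\|_\infty\le Cn^{-1/2}\log n$.
\end{enumerate}
\end{corollary}

In (A) and (B) the velocity is also estimated consistently. The next theorem shows that the rate for the diffusivity in (A) cannot be improved by more than a factor $\sqrt{\log n}$, even if the snapshots are observed completely.

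\begin{theorem}\label{thm:lower}
Let $\cD=(0,1)^d$, let $\beta\ge3\sigma+3$, and let $M$ be large enough. There is a constant $\gamma_0>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\tilde a}\ \sup\ \Prob\Big(\|\tilde a-a\|_\infty\ge\gamma_0\big(n^{-1-d/2}\log n\big)^{\beta/(2\beta+d)}\Big)\ge\frac12 .
\]
The infimum is over all estimators based on $X_0,X_\Delta,\dots,X_1$. The supremum is over all models that satisfy Assumption~\ref{ass:reg} and $Q\in\cQ_\sigma$.
\end{theorem}

\begin{remark}
The proof uses only covariances between $(1-\Delta_\cD)^{-\sigma}$ and $3(1-\Delta_\cD)^{-\sigma}$. For $d\le2$, knowing $Q$ up to a factor of three is therefore worth at most a factor $\sqrt{\log n}$, compared with knowing only a lower bound.
\end{remark}

\section{Goodness-of-fit tests for the operator}\label{sec:test}

The tests in \cite{PS} check a model for $Q$ with critical values that do not depend on $A$. The contrast $\Lambda_n$ gives a test in which these roles are exchanged. Let $\Theta_0\subset\Theta$, for instance the set of constant coefficients, and consider
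\[
H_0\colon\theta\in\Theta_0\qquad\text{vs.}\qquad H_1\colon\theta\notin\Theta_0 .
\]

\begin{theorem}\label{thm:test}
In the setting of Theorem~\ref{thm:upper}, reject $H_0$ if
\[
\inf_{\theta'\in\Theta_0}\Lambda_n(\theta')>5\sqrt{(\log n)/m}.
\]
Under $H_0$ the rejection probability is at most $C/n$, uniformly over all $Q$ with $\tr Q\le M$. It is at least $1-C/n$ if $r_n(Q)\ge1$ and $\inf_{\theta'\in\Theta_0}\rho_n(\theta,\theta')$ exceeds the right-hand side of \eqref{eq:rate}.
\end{theorem}

\begin{thebibliography}{99}

\bibitem{ACP} R.~Altmeyer, I.~Cialenco and G.~Pasemann. Parameter estimation for semilinear SPDEs from local measurements. \emph{Bernoulli}, 29(3):2035--2061, 2023.

\bibitem{AR} R.~Altmeyer and M.~Rei{\ss}. Nonparametric estimation for linear SPDEs from local measurements. \emph{Ann. Appl. Probab.}, 31(1):1--38, 2021.

\bibitem{ATW} R.~Altmeyer, A.~Tiepner and M.~Wahl. Optimal parameter estimation for linear SPDEs from multiple measurements. \emph{Ann. Statist.}, 52(4):1307--1333, 2024.

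\bibitem{BSV} F.~E. Benth, D.~Schroers and A.~E.~D. Veraart. A feasible central limit theorem for realised covariation of SPDEs in the context of functional data. \emph{Ann. Appl. Probab.}, 34, 2024.

\bibitem{Bha} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{Bog} V.~I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.

\bibitem{Cia} I.~Cialenco. Statistical inference for SPDEs: an overview. \emph{Stat. Inference Stoch. Process.}, 21:309--329, 2018.

\bibitem{CT} J.~M. Combes and L.~Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.}, 34:251--270, 1973.

\bibitem{DS} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, pages 317--366. North-Holland, 2001.

\bibitem{HT} F.~Hildebrandt and M.~Trabs. Parameter estimation for SPDEs based on discrete observations in time and space. \emph{Electron. J. Stat.}, 15(1):2716--2776, 2021.

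\bibitem{HR} M.~Huebner and B.~L. Rozovskii. On asymptotic properties of maximum likelihood estimators for parabolic stochastic PDE's. \emph{Probab. Theory Related Fields}, 103:143--163, 1995.

\bibitem{JR} J.~Jan\'ak and M.~Rei{\ss}. Parameter estimation for the stochastic heat equation with multiplicative noise from local measurements. arXiv:2303.00074, 2023.

\bibitem{LiuR} W.~Liu and M.~R\"ockner. \emph{Stochastic Partial Differential Equations: An Introduction}. Springer, 2015.

\bibitem{LR} S.~V. Lototsky and B.~L. Rozovskii. Spectral asymptotics of some functionals arising in statistical inference for SPDEs. \emph{Stochastic Process. Appl.}, 79:69--94, 1999.

\bibitem{Ouh} E.~M. Ouhabaz. \emph{Analysis of Heat Equations on Domains}. Princeton University Press, 2005.

\bibitem{PR} G.~Pasemann and M.~Rei{\ss}. Nonparametric diffusivity estimation for the stochastic heat equation from noisy observations. arXiv:2410.00677, 2024.

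\bibitem{Pes} S.~Peszat. Equivalence of distribution of some Ornstein--Uhlenbeck processes taking values in Hilbert space. \emph{Probab. Math. Statist.}, 13:7--17, 1992.

\bibitem{PS} A.~Petersson and D.~Schroers. Nonparametric inference for noise covariance kernels in parabolic SPDEs using space-time infill-asymptotics. arXiv:2508.20947, 2025.

\bibitem{Sim} B.~Simon. \emph{Trace Ideals and Their Applications}. American Mathematical Society, second edition, 2005.

\bibitem{ST} C.~Strauch and A.~Tiepner. Nonparametric velocity estimation in stochastic convection-diffusion equations from multiple local measurements. Preprint, 2024.

\bibitem{TKU} Y.~Tonaki, Y.~Kaino and M.~Uchida. Small noise asymptotics for linear parabolic SPDEs in two space dimensions with unknown damping factors. arXiv:2609.11162, 2026.

\bibitem{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

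\end{thebibliography}

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Section~\ref{sec:ident}}
We write $B=A'-A$, $\Prob=\Prob_{A,Q}$ and $\Prob'=\Prob_{A',Q'}$.

\begin{proof}[Proof of Theorem~\ref{thm:info}]
We may assume that the divergence is finite, so that $\Prob\ll\Prob'$. For $f\in V$ consider the path functional
\[
N_t(f)=\langle X_t-X_0,f\rangle+\int_0^t\langle A'X_r,f\rangle\dd r .
\]
Under $\Prob'$ it is a Brownian motion with variance $\langle Q'f,f\rangle$. Under $\Prob$ it equals $\langle W_t,f\rangle+\int_0^t\langle BX_r,f\rangle\dd r$. Comparing the almost sure quadratic variations along dyadic partitions gives $Q=Q'$.

Put $|f|_Q=\|Q^{1/2}f\|$ and $U_t=S(t)^*B^*\in\cL(V)$. By the It\^o isometry,
\begin{equation}\label{eq:iso}
\E\int_0^1\langle BX_r,f\rangle^2\dd r\ge\int_0^1\operatorname{Var}\langle BX_r,f\rangle\dd r=\int_0^1(1-t)|U_tf|_Q^2\dd t .
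\end{equation}

\emph{Step 1: directions without noise.} Let $\mathcal N=\{f\in V:|f|_Q=0\}$ and $f\in\mathcal N$. Then $N(f)$ vanishes almost surely under $\Prob'$, and hence under $\Prob$. So the left-hand side of \eqref{eq:iso} is zero. By analyticity, $Q^{1/2}U_tf=0$ for all $t>0$. Since $U_{t+r}f=S(r)^*U_tf$, Assumption~\ref{ass:supp} yields
\begin{equation}\label{eq:null}
U_t\mathcal N=\{0\},\qquad t>0 .
\end{equation}

\emph{Step 2: Girsanov's formula.} Take a dense sequence in $V$ and apply the Gram--Schmidt procedure for $|\cdot|_Q$, discarding null vectors. This gives a finite or infinite $|\cdot|_Q$-orthonormal sequence $(f_j)$ such that $\operatorname{span}(f_j)+\mathcal N$ is dense in $V$. Put $g_j(t)=\langle BX_t,f_j\rangle$ and, for finite $j_0$,
\[
G=\sum_{j\le j_0}\Big(\int_0^1g_j\dd N(f_j)-\frac12\int_0^1g_j^2\dd t\Big).
\]
Under $\Prob'$ the $N(f_j)$ are independent standard Brownian motions, so $\E'e^G\le1$. Under $\Prob$, the variable $G$ is integrable by \eqref{eq:energy}, and $\E G=\frac12\sum_{j\le j_0}\E\int_0^1g_j^2\dd t$. We insert this into the entropy inequality $\KL(\Prob\|\Prob')\ge\E G-\log\E'e^G$, use \eqref{eq:iso} and let $j_0$ increase. The result is
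\begin{equation}\label{eq:gir}
\KL(\Prob\|\Prob')\ge\frac12\int_0^1(1-t)I(t)\dd t,\qquad I(t)=\sum_j|U_tf_j|_Q^2 .
\end{equation}

\emph{Step 3: removing the covariance.} Fix $t$ with $I(t)<\infty$. Let $H_Q$ be the completion of $V/\mathcal N$ for $|\cdot|_Q$, and let $\iota\colon V\to H_Q$ be the canonical map. It is continuous, and $(\iota f_j)$ is an orthonormal basis of $H_Q$. The formula $\tilde U\iota f_j=\iota U_tf_j$ defines an operator on $H_Q$ with $\|\tilde U\|_{\cL_2}^2=I(t)$. By \eqref{eq:null}, the identity $\tilde U\iota=\iota U_t$ holds on $\operatorname{span}(f_j)+\mathcal N$. By continuity it holds on $V$.

The operators $U_t$ and $T(t)^*$ are the two products of $S(t/2)^*\colon H\to V$ and $S(t/2)^*B^*\colon V\to H$. They therefore have the same nonzero eigenvalues, with the same algebraic multiplicities. Let $E$ be a finite sum of generalized eigenspaces of $U_t$ for nonzero eigenvalues. Since $U_t$ is injective on $E$, \eqref{eq:null} shows that $\iota$ is injective on $E$. Thus $\tilde U|_{\iota E}$ is similar to $U_t|_E$. In an orthonormal basis of $\iota E$ that makes $\tilde U$ triangular, the diagonal entries are these eigenvalues. The sum of their squared moduli is therefore at most $\|\tilde U\|_{\cL_2}^2$. As $E$ was arbitrary, $\sum_j|\chi_j(t)|^2\le I(t)$. Together with \eqref{eq:gir} this proves the theorem.
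\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
By the Feldman--H\'ajek theorem \cite{Bog}, two Gaussian laws that are not singular are equivalent and have finite divergence. The previous proof then gives $Q=Q'$. Suppose that the coefficients differ. Let $p=2$ if $a\ne a'$, let $p=1$ if $a=a'$ and $b\ne b'$, and let $p=0$ otherwise. We show that, for small $t$,
\begin{equation}\label{eq:trace}
|\tr T(t)^2|\gtrsim t^{-p-d/2}.
\end{equation}
By Lidskii's theorem \cite{Sim}, $\tr T(t)^2=\sum_j\chi_j(t)^2$. So \eqref{eq:trace} makes the right-hand side of \eqref{eq:info} infinite when $p+d/2\ge1$, which proves the theorem.

Let $V_t$ be the space $V$ with the norm $\|u\|_t^2=\|u\|^2+t\|\nabla u\|^2$. For $t\le1$,
\begin{equation}\label{eq:form}
|\langle Bu,f\rangle|\lesssim t^{-p/2}\|u\|_t\|f\|_t .
\end{equation}
Abbreviate $S=S(t/2)$ and $T=T(t)$, so that $\langle Tf,g\rangle=\langle BSf,S^*g\rangle$.

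\emph{Step 1: $\|T\|_{\cL_2}^2\gtrsim t^{-p-d/2}$.} Choose a point of $\cD$ at which the coefficient of order $p$ of $B$ is nonzero. Let $B_0$ be the principal part of $B$, frozen at this point. Choose $\varphi,\psi\in C_c^\infty((0,1)^d)$ of unit norm with $\langle B_0\varphi,\psi\rangle=3\gamma>0$. For small $\varrho$, a small fixed ball around the point contains $\asymp\varrho^{-d}$ disjoint cubes of side $\varrho$. Let $\varphi_j$ and $\psi_j$ be the normalized copies of $\varphi$ and $\psi$ on these cubes. By continuity of the coefficients, $\langle B\varphi_j,\psi_j\rangle\ge2\gamma\varrho^{-p}$. Also $\|A\varphi_j\|+\|A^*\psi_j\|\lesssim\varrho^{-2}$.

Take $\varrho=K\sqrt t$ with $K\ge1$. By \eqref{eq:sg},
\[
\|S\varphi_j-\varphi_j\|_{\varrho^2}\le\int_0^{t/2}\|S(r)A\varphi_j\|_{\varrho^2}\dd r\lesssim\varrho^{-2}(t+\varrho\sqrt t)\lesssim1/K,
\]
and the same bound holds for $S^*\psi_j-\psi_j$. For a large fixed $K$, \eqref{eq:form} with $\varrho^2$ in place of $t$ gives $\langle T\varphi_j,\psi_j\rangle\ge\gamma\varrho^{-p}$. Both families are orthonormal, so $\|T\|_{\cL_2}^2\gtrsim\varrho^{-2p-d}$.

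\emph{Step 2: $\|T^*-(-1)^pT\|_{\cL_2}\lesssim t^{1/4-p/2-d/4}$.} A bounded operator from $H$ into $L^\infty$ of a finite measure space is Hilbert--Schmidt into $L^2$, with a corresponding norm bound. Hence \eqref{eq:sg} and the semigroup property give
\begin{equation}\label{eq:hs}
\|S\|_{\cL_2(H,V_t)}\lesssim t^{-d/4}.
\end{equation}
We have $|\langle(A-A^*)u,f\rangle|\lesssim\|\nabla u\|\|f\|+\|u\|\|\nabla f\|$. Duhamel's formula and \eqref{eq:sg} thus give $\|S-S^*\|\lesssim\sqrt t$. For $\|f\|=1$ and $u=(S-S^*)f$, G{\aa}rding's inequality yields
\[
\|\nabla u\|^2\lesssim|\langle ASf-A^*S^*f,u\rangle|+|\langle(A^*-A)S^*f,u\rangle|+\|u\|^2\lesssim t^{-1/2}.
\]
So $\|S-S^*\|_{\cL(H,V_t)}\lesssim t^{1/4}$. By \eqref{eq: form}, that is, by the form bound \eqref{eq:form}, and by \eqref{eq:hs}, we may replace $T$ by $S^*BS$ with an error of the claimed size.

It remains to bound $S^*(B^*-(-1)^pB)S$. For $p=0$ it vanishes. For $p=2$ the middle factor has order one, which gives the bound $t^{-1/2-d/4}$. For $p=1$, with $v=b'-b$ and the outer normal $\mathbf n$,
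\[
\langle(B+B^*)u,f\rangle=\int_\cD\big(2(c'-c)-\nabla\cdot v\big)uf\dd x+\int_{\partial\cD}(v\cdot\mathbf n)uf .
\]
The first integral contributes at most $Ct^{-d/4}$. For the second, consider the map $f\mapsto(Sf)|_{\partial\cD}$ into $L^2(\partial\cD)$. Its Hilbert--Schmidt norm is at most $Ct^{-d/4}$, by the $L^\infty$ bound in \eqref{eq:sg}. Its operator norm is at most $Ct^{-1/4}$, because $\|u\|^2_{L^2(\partial\cD)}\lesssim\|u\|\|u\|_V$. So the second integral contributes at most $Ct^{-1/4-d/4}$. This completes Step 2.

Finally, $|\tr T^2|=|\langle T,T^*\rangle_{\cL_2}|\ge\|T\|_{\cL_2}\big(\|T\|_{\cL_2}-\|T^*-(-1)^pT\|_{\cL_2}\big)$, and \eqref{eq:trace} follows.
\end{proof}

\subsection{Proofs of Section~\ref{sec:sampling}}

\begin{proof}[Proof of Lemma~\ref{lem:bern}]
First let $d=1$ and $\mu\ge2$. The space $\cP(\mu,D)$ is spanned by the associated Legendre functions of order $2\mu$ and degrees $l=2\mu,\dots,D$. They are orthogonal in $L^2(-1,1)$, and they are eigenfunctions of $-\partial(1-y^2)\partial+4\mu^2/(1-y^2)$ with eigenvalues $l(l+1)$. Hence, for $p\in\cP(\mu,D)$,
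\[
\int_{-1}^1(1-y^2)|p'|^2\dd y+4\mu^2\int_{-1}^1\frac{|p|^2}{1-y^2}\dd y\le D(D+1)\|p\|^2 .
\]
The corresponding inequality holds for $p'\in\cP(\mu-1,D)$. By the Cauchy--Schwarz inequality,
\[
\|p'\|^2\le\Big(\int(1-y^2)|p'|^2\Big)^{1/2}\Big(\int\frac{|p'|^2}{1-y^2}\Big)^{1/2}\le\frac{D(D+1)}{2\mu-2}\|p\|\|p'\| .
\]
In higher dimensions we apply this to each variable.

For large $n$, the polynomials defining $F$ and their derivatives up to order $|\alpha|$ lie in $\cP(\lceil k/2\rceil,4k)$. Each derivative with respect to $x$ therefore increases their norm by a factor of at most $Ck/h\le C\kappa\sqrt n$, with an absolute constant $C$. The Leibniz rule gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conj}]
By Jackson's theorem, each $g_\alpha$ is approximated on the cube by a polynomial of degree at most $R$, with uniform error at most $C(h/R)^{\beta-1}$. We have $h/R\lesssim\log n/(\kappa\sqrt n)$ and $\beta-1>2s+6$, so this error is $o(\zeta\Delta)$. Let $\cG_R$ be the operator with these polynomial coefficients. By Lemma~\ref{lem:bern},
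\[
\|\Delta(\cG-\cG_R)|_F\|=o(\zeta\Delta),\qquad\|\Delta\cG_R|_F\|\lesssim1 .
\]
Since $\|\Phi\|\le1$ and $\|\Phi^{-1}\|\le2/\zeta$, it suffices to treat $\cG_R$, without the term $\Delta$ in \eqref{eq:conj}.

We have $\cG_RF_{J-1}\subset F$. Hence $(I-P)\Delta\cG_R\Phi=2^{-J}(I-P)\Delta\cG_R(P_J-P_{J-1})$, which proves \eqref{eq:leak}.

Write $E=P(\Delta\cG_R-z)|_F$ as a block matrix $(E_{ij})$ with respect to the projections $P_j-P_{j-1}$. Then $E_{ij}=0$ for $i>j+1$. Let $E^{(l)}$ consist of the blocks with $i-j=l$. Its norm is the largest norm of these blocks, so $\|E^{(l)}\|\le\|E\|$. Therefore $\Phi^{-1}E\Phi=\sum_{l\le1}2^lE^{(l)}$ has norm at most $4\|E\|$. This proves \eqref{eq:conj}.
\end{proof}

\subsection{Proofs of the upper bounds}
Throughout this subsection $n$ is large, and all bounds are uniform over windows and over models satisfying Assumption~\ref{ass:reg}. The symbol $\mathcal O(\kappa)$ denotes a term of norm at most $C\kappa$, with $C$ independent of $\kappa$.

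Functions $f\in F$ belong to $H^2$ and have compact support in $\cD$. They therefore lie in the domain of $A_\theta^*$, and
\begin{equation}\label{eq:adj}
A_\theta^*f=-\sum_{j,l}a_{jl}\partial_j\partial_lf-(\nabla\cdot a+b)\cdot\nabla f+(c-\nabla\cdot b)f .
\end{equation}
Lemma~\ref{lem:conj} applies to these operators and to their differences. We first show that the local dynamics is almost closed.

\begin{lemma}\label{lem:closed}
Let $\lambda_\theta=\omega\cdot a(x_0)\omega\in[1/M,dM]$. Then $L_\theta=\lambda_\theta+\mathcal O(\kappa)$. If $\kappa$ is small, then moreover
\[
\sup_{0\le t\le n}\|S(t\Delta)^*\Phi-\Phi e^{-tL_\theta}\|\lesssim\zeta,\qquad\|S(\ell\Delta)^*\Phi\|\lesssim\zeta .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:adj} and Lemma~\ref{lem:bern}, $\|(\Delta A_\theta^*-\lambda_\theta)|_F\|\lesssim\kappa+h+n^{-1/2}$. The first claim follows from \eqref{eq:conj}. For small $\kappa$ it gives $\|e^{-tL_\theta}\|\le e^{-t/(2M)}$.

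We have $\Delta A_\theta^*\Phi-\Phi L_\theta=(I-P)\Delta A_\theta^*\Phi$. Duhamel's formula yields
\[
\Phi e^{-tL_\theta}-S(t\Delta)^*\Phi=\int_0^tS((t-r)\Delta)^*(I-P)\Delta A_\theta^*\Phi e^{-rL_\theta}\dd r .
\]
The second claim now follows from \eqref{eq:leak}. The third follows because $e^{-\ell/(2M)}\le\zeta$.
\end{proof}

Next we show that different coefficients change the transition matrix of some window by nearly a scalar. Such a change is visible in every direction that the noise excites.

\begin{lemma}\label{lem:sep}
Let $\kappa$ be small. Suppose that $\theta,\theta'\in\Theta$ satisfy $\epsilon:=\rho_n(\theta,\theta')\ge(h/\kappa)^\beta+\Delta/\kappa$. Then there is a window in which
\[
e^{-L_\theta}-e^{-L_{\theta'}}=z(I+K)\qquad\text{with}\quad z\in\mathbb C,\quad|z|\gtrsim\epsilon,\quad\|K\|\le\tfrac12 .
\]
\end{lemma}

\begin{proof}
By polarization, there are a point $x^*\in\bar\cD$ and an admissible direction $\omega$ such that
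\[
\mu=\omega\cdot(a-a')(x^*)\omega-\ii n^{-1/2}(b-b')(x^*)\cdot\omega
\]
satisfies $|\mu|\gtrsim\epsilon$. Put $u=(a-a',n^{-1/2}(b-b'))$ and $\varrho=\epsilon^{1/\beta}\lesssim1$. Let $\mathcal B$ be the ball of radius $\varrho$ around $x^*$, and let $u_0$ be the Taylor polynomial of $u$ at $x^*$ of degree $\beta-1$. On $\mathcal B$ we have
\[
|u-u_0|+\varrho|\nabla(u-u_0)|\lesssim\varrho^\beta=\epsilon .
\]
Since $\cD$ is Lipschitz, $\mathcal B\cap\cD$ contains a ball of radius comparable to $\varrho$. On that ball $|u_0|\lesssim\epsilon$. Equivalence of norms on polynomials gives $\varrho|\nabla u_0|\lesssim\epsilon$ on $\mathcal B$, and hence $|\nabla u|\lesssim\epsilon/\varrho$ on $\mathcal B$.

Choose a window with direction $\omega$ whose cube lies within distance $Ch$ of $x^*$. Since $h\le\kappa\varrho$, the cube is contained in $\mathcal B$ for small $\kappa$. On the cube, $|u-u(x^*)|+n^{-1/2}|\nabla u|\lesssim\kappa\epsilon$. By \eqref{eq:adj} and Lemma~\ref{lem:bern},
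\[
\|(\Delta(A_\theta^*-A_{\theta'}^*)-\mu)|_F\|\lesssim\kappa\epsilon+\Delta\lesssim\kappa\epsilon .
\]
None of these constants depends on $\kappa$. So \eqref{eq:conj} gives $L_\theta-L_{\theta'}=\mu(I+\mathcal O(\kappa))$. With Lemma~\ref{lem:closed} we obtain
\begin{align*}
e^{-L_\theta}-e^{-L_{\theta'}}&=-\int_0^1e^{-tL_\theta}(L_\theta-L_{\theta'})e^{-(1-t)L_{\theta'}}\dd t\\
&=-\mu\Big(\int_0^1e^{-t\lambda_\theta-(1-t)\lambda_{\theta'}}\dd t\Big)(I+\mathcal O(\kappa)).
\end{align*}
The last integral is at least $e^{-dM}$, and the claim follows.
\end{proof}

We now fix $\kappa$ so that both lemmas apply. The last lemma contains the probabilistic part of the argument.

\begin{lemma}\label{lem:prob}
With probability at least $1-C/n$, the true parameter satisfies $\Lambda_n(\theta)\le5\sqrt{(\log n)/m}$. If $r_n(Q)\ge1$, then $\hat r\gtrsim r_n(Q)$ on the same event.
\end{lemma}

\begin{proof}
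For positive semidefinite $G\in\cL(F)$ put $\df(G)=\tr[G(G+\tau)^{-1}]$. This function is monotone and concave, and $\df(0)=0$.

\emph{Step 1: reduction to an independent design.} Define
\[
\xi_j=\int_{i_{j-1}\Delta}^{(i_j-1)\Delta}S((i_j-1)\Delta-t)\dd W_t,\qquad\varepsilon_j=\int_{(i_j-1)\Delta}^{i_j\Delta}S(i_j\Delta-t)\dd W_t .
\]
These $2m$ Gaussian vectors are independent. By \eqref{eq:energy} and Markov's inequality, the event
\[
\Omega_0=\Big\{\sup_{t\le1}\|X_t\|^2\le n,\ \frac1m\sum_{j=1}^m\|\varepsilon_j\|^2\le1\Big\}
\]
has probability at least $1-C/n$. It does not depend on the window.

Fix a window. Let $\mathbf U,\mathbf U_\circ,\mathbf Y,\mathbf E\colon\mathbb C^m\to F$ have the columns $Y_{i_j-1}$, $\Phi P\xi_j$, $Y_{i_j}$ and $\Phi P\varepsilon_j$, each divided by $\sqrt m$. Put $\mathbf R=\mathbf Y-e^{-L_\theta^*}\mathbf U-\mathbf E$. The mild formula gives
\begin{align*}
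Y_{i_j-1}-\Phi P\xi_j&=(S(\ell\Delta)^*\Phi)^*X_{i_{j-1}\Delta},\\
Y_{i_j}-e^{-L_\theta^*}Y_{i_j-1}-\Phi P\varepsilon_j&=(S(\Delta)^*\Phi-\Phi e^{-L_\theta})^*X_{(i_j-1)\Delta},
\end{align*}
where the operators in parentheses map $F$ into $H$. By Lemma~\ref{lem:closed}, on $\Omega_0$,
\begin{equation}\label{eq:pert}
\|\mathbf U-\mathbf U_\circ\|_{\cL_2}+\|\mathbf R\|_{\cL_2}\lesssim\zeta\sqrt n=\tau n^{-1/2},\qquad\|\mathbf E\|_{\cL_2}\le1 .
\end{equation}

Put $g(\mathbf U)=(\mathbf U\mathbf U^*+\tau)^{-1}\mathbf U$. Then
\[
Z_w(\theta)=\tr[(\mathbf E+\mathbf R)g(\mathbf U)^*],\qquad\|g(\mathbf U)\|_{\cL_2}^2\le\hat r_w/\tau .
\]
A Lipschitz function of Hermitian matrices has the same Lipschitz constant in the Hilbert--Schmidt norm \cite[Chapter VII]{Bha}. We apply this to the Hermitian dilations of $\mathbf U$ and $\mathbf U_\circ$, with the functions $x/(x^2+\tau)$ and $x/\sqrt{x^2+\tau}$. Writing $\hat C_\circ=\mathbf U_\circ\mathbf U_\circ^*$ and $r_\circ=\df(\hat C_\circ)$, we get
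\begin{align*}
\|g(\mathbf U)-g(\mathbf U_\circ)\|_{\cL_2}&\le\tau^{-1}\|\mathbf U-\mathbf U_\circ\|_{\cL_2},\\
\big|\sqrt{\hat r_w}-\sqrt{r_\circ}\big|&\le\tau^{-1/2}\|\mathbf U-\mathbf U_\circ\|_{\cL_2}.
\end{align*}
With $Z_\circ=\tr[\mathbf Eg(\mathbf U_\circ)^*]$, we conclude that on $\Omega_0$
\begin{equation}\label{eq:red}
|Z_w(\theta)-Z_\circ|\lesssim n^{-1/2}\sqrt{1+\hat r_w},\qquad\big|\sqrt{\hat r_w}-\sqrt{r_\circ}\big|\lesssim n^{-1/2}.
\end{equation}

\emph{Step 2: the variance.} Put $\Psi_t=S(t\Delta)^*\Phi\colon F\to H$ and
\[
\Sigma=\E(\Phi P\varepsilon_j)^{\otimes2}=\Delta\int_0^1\Psi_t^*Q\Psi_t\dd t .
\]
The covariance of $\Phi P\xi_j$ is the same integral over $[0,\ell]$, so it dominates $\Sigma$. By \eqref{eq:h}, $\dim F=o(m)$. The smallest singular value of a standard Gaussian $m\times q$ matrix is at least $\sqrt m-\sqrt q-x$ with probability at least $1-e^{-x^2/2}$ \cite[Theorem II.13]{DS}. We apply this after whitening $\Phi P\xi_j$ on its support, regarded as a real vector space. Since $|\langle\cdot,f\rangle|^2$ is a sum of two squares of real linear forms, we obtain
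\begin{equation}\label{eq:design}
\hat C_\circ\ge\Sigma/2
\end{equation}
with probability at least $1-e^{-m/C}$.

Given $\mathbf U_\circ$, the variable $Z_\circ$ is centered Gaussian in $\mathbb C=\R^2$. On the event \eqref{eq:design}, its conditional second moment is
\[
v=\frac1m\tr\big[\Sigma\hat C_\circ(\hat C_\circ+\tau)^{-2}\big]\le\frac2m\tr\big[\hat C_\circ^2(\hat C_\circ+\tau)^{-2}\big]\le\frac{2r_\circ}m .
\]
No condition number enters this bound. A centered Gaussian vector $Z$ with second moment $v>0$ satisfies $\E e^{|Z|^2/(4v)}\le\sqrt2$, by convexity. Hence $|Z_\circ|\le4\sqrt{r_\circ(\log n)/m}$ outside a further event of probability at most $\sqrt2\,n^{-2}$. We take a union bound over the windows and apply \eqref{eq:red}. Since $n^{-1/2}=o(\sqrt{(\log n)/m})$, the bound on $\Lambda_n(\theta)$ follows.

\emph{Step 3: the observed rank.} Let $r=r_n(Q)\ge1$. There is an $r$-dimensional subspace of $F_0$ on which $\|Q^{1/2}f_0\|\ge n^{-s/2}\|f_0\|$. For $f_0$ in this subspace and $t\in[0,1]$, put $f=e^{tL_\theta}f_0$. Then $\|f\|\lesssim\|f_0\|$ and $\Phi e^{-tL_\theta}f=f_0$. By Lemma~\ref{lem:closed},
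\[
\|Q^{1/2}\Psi_tf\|\ge n^{-s/2}\|f_0\|-C\zeta\|f\|\gtrsim n^{-s/2}\|f\| .
\]
Thus $\Delta\Psi_t^*Q\Psi_t$ has at least $r$ eigenvalues of size at least $\tau/C$. By concavity, $\df(\Sigma)\ge\int_0^1\df(\Delta\Psi_t^*Q\Psi_t)\dd t\gtrsim r$. On the event \eqref{eq:design} we have $r_\circ\ge\df(\Sigma)/2$. The second bound in \eqref{eq:red} then gives $\hat r_w\gtrsim r$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:upper} and~\ref{thm:test}]
We work on the event of Lemma~\ref{lem:prob}. On this event the test does not reject if $\theta\in\Theta_0$.

Let $\theta'\in\Theta$ be any parameter with $\Lambda_n(\theta')\le6\sqrt{(\log n)/m}$. This covers $\hat\theta$. If the test does not reject, it also covers some element of $\Theta_0$. Put $\epsilon=\rho_n(\theta,\theta')$. Either $\epsilon\lesssim h^\beta+\Delta$, or Lemma~\ref{lem:sep} provides a window $w$. In the second case, $\Pi=\hat C(\hat C+\tau)^{-1}$ is positive semidefinite with trace $\hat r_w$. Therefore
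\[
|Z_w(\theta)-Z_w(\theta')|=|z|\,\big|\tr[(I+K)^*\Pi]\big|\ge\tfrac12|z|\hat r_w\gtrsim\epsilon\,\hat r_w .
\]
The left-hand side is at most $11\sqrt{(1+\hat r_w)(\log n)/m}$, and $m\asymp n/\log n$. Since $x\mapsto\sqrt{1+x}/x$ is decreasing, we obtain in both cases
\[
\epsilon\lesssim h^\beta+\Delta+\frac{\log n}{\sqrt n}\,\frac{\sqrt{1+\hat r}}{\hat r}.
\]
The last term dominates $\Delta$, because $\hat r\le\dim F\le n$. This proves part (A) of Theorem~\ref{thm:upper}. Part (B) and the power statement of Theorem~\ref{thm:test} follow from $\hat r\gtrsim r_n(Q)$.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We perturb the diffusivity and adjust the noise so that the stationary law does not change.

\emph{Step 1: the alternatives.} Let $A_0=1-\Delta_\cD$ and $\Xi=A_0^{-\sigma-1}$. Put $h=(n^{-1-d/2}\log n)^{1/(2\beta+d)}$. Fix $\psi\in C_c^\infty((0,1)^d)$ with $\max|\psi|=1$, and a small constant $\gamma>0$. Choose $\asymp h^{-d}$ disjoint cubes $x_j+(0,h)^d$ in $\cD$, and put $g_j=\gamma h^\beta\psi((\cdot-x_j)/h)$. For $g=0$ or $g=g_j$, define $B=-\nabla\cdot g\nabla$ and
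\[
A_g=A_0+B,\qquad K=A_0^{\sigma/2}BA_0^{-\sigma/2-1},\qquad Q_g=A_0^{-\sigma/2}(2I+K+K^*)A_0^{-\sigma/2}.
\]

Odd or even reflection identifies $H$ with a subspace of $L^2((\R/2\mathbb Z)^d)$. If $g$ is extended evenly, all these operators are restrictions of their periodic versions. The Fourier matrix of $K$ satisfies, for $\xi,\eta\in\pi\mathbb Z^d$,
\[
|K_{\xi\eta}|\lesssim|\hat g(\xi-\eta)|\Big(\frac{1+|\xi|}{1+|\eta|}\Big)^{\sigma+1}\lesssim|\hat g(\xi-\eta)|+|\hat g(\xi-\eta)|\frac{|\xi-\eta|^{\sigma+1}}{(1+|\eta|)^{\sigma+1}} .
\]
The first matrix on the right has operator norm at most $\sum|\hat g|\lesssim\|g\|_{H^{\sigma+1}}$. The second has Hilbert--Schmidt norm at most $C\|g\|_{H^{\sigma+1}}$. Hence $\|K\|\to0$.

Put $\mathsf A=\Delta A_0$ and $G=(I+\mathsf A)^{-1}$. For $d\le3$ we have $\tr G^2\lesssim n^{d/2}$, also on the torus. Therefore
\begin{equation}\label{eq:K}
\|GK\|_{\cL_2}^2+\|KG\|_{\cL_2}^2\lesssim n^{d/2}\|g\|^2+\|g\|_{H^{\sigma+1}}^2\lesssim\gamma^2h^{2\beta+d}n^{d/2}=\gamma^2\frac{\log n}n .
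\end{equation}
Here we used $h^{-2\sigma-2}\le n^{(1+d/2)/3}\le n^{d/2}$, which follows from $\beta\ge3\sigma+3$.

For large $n$ we have $A_0^{-\sigma}\le Q_g\le3A_0^{-\sigma}$. Let $X_0\sim N(0,\Xi)$. If $M$ is large, all these models satisfy Assumption~\ref{ass:reg} and $Q_g\in\cQ_\sigma$. Moreover $Q_g=A_g\Xi+(A_g\Xi)^*$, so $X$ is stationary. With $S_g=e^{-\Delta A_g}$, the transition law of the observed chain is $N(S_gx,\Sigma_g)$, where $\Sigma_g=\Xi-S_g\Xi S_g$.

\emph{Step 2: comparison of the semigroups.} Put
\[
\Upsilon=I-e^{-2\mathsf A},\qquad D=\Upsilon^{-1/2}\Xi^{-1/2}(S_g-S_0)\Xi^{1/2}\Upsilon^{-1/2}.
\]
Let $\Gamma$ consist of the rays $\{|\arg z|=2\pi/3,\ |z|\ge1\}$ and the arc of the unit circle that joins them through $1$. Then $S_g=\frac1{2\pi\ii}\int_\Gamma e^z(z+\Delta A_g)^{-1}\dd z$. On $\Gamma$ we have $|z+x|\gtrsim1+x$ for $x\ge0$, so $U_z=\mathsf A(z+\mathsf A)^{-1}$ is uniformly bounded. Both $\|BA_0^{-1}\|$ and $\|K\|$ tend to zero. Hence the Neumann series for the resolvent converges before and after conjugation with $\Xi^{1/2}$, and it gives
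\begin{multline*}
\Xi^{-1/2}\big[(z+\Delta A_g)^{-1}-(z+\mathsf A)^{-1}\big]\Xi^{1/2}\\
=-\mathsf A^{1/2}(z+\mathsf A)^{-1}(I+KU_z)^{-1}K\,\mathsf A^{1/2}(z+\mathsf A)^{-1}.
\end{multline*}
Since $x/(1-e^{-2x})\lesssim1+x$, the operator $\Upsilon^{-1/2}\mathsf A^{1/2}(z+\mathsf A)^{-1}$ is $G^{1/2}$ times a uniformly bounded function of $\mathsf A$. It follows that $\|D\|\lesssim\|K\|\to0$. Writing $(I+KU_z)^{-1}K=K-KU_z(I+KU_z)^{-1}K$, we also get
\[
\|D\|_{\cL_2}\lesssim\|G^{1/2}KG^{1/2}\|_{\cL_2}+\|G^{1/2}K\|_{\cL_4}\|KG^{1/2}\|_{\cL_4}.
\]
The square of the first term equals $\langle GK,KG\rangle_{\cL_2}$. Further, $\|G^{1/2}K\|_{\cL_4}^2\le\|K\|\|GK\|_{\cL_2}$ and $\|KG^{1/2}\|_{\cL_4}^2\le\|K\|\|KG\|_{\cL_2}$. By \eqref{eq:K}, we conclude that $\|D\|_{\cL_2}^2\lesssim\gamma^2(\log n)/n$.

\emph{Step 3: the divergence.} We have $\Sigma_0=\Xi\Upsilon$ and
\[
\Sigma_g=\Sigma_0^{1/2}(I+E)\Sigma_0^{1/2},\qquad E=-\big(De^{-\mathsf A}+e^{-\mathsf A}D^*+D\Upsilon D^*\big).
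\]
For large $n$, $\|E\|\le1/2$ and $\|E\|_{\cL_2}\le3\|D\|_{\cL_2}$. The formula for the divergence of Gaussian measures then gives
\[
\KL\big(N(S_gx,\Sigma_g)\,\|\,N(S_0x,\Sigma_0)\big)\le\tfrac12\|\Sigma_0^{-1/2}(S_g-S_0)x\|^2+\tfrac12\|E\|_{\cL_2}^2 .
\]
For $x\sim N(0,\Xi)$, the first squared norm has mean $\|D\Upsilon^{1/2}\|_{\cL_2}^2\le\|D\|_{\cL_2}^2$. The initial laws agree. By the chain rule, the law of $(X_0,X_\Delta,\dots,X_1)$ under $g_j$ has divergence at most $C\gamma^2\log n$ from its law under $g=0$.

The logarithm of the number of alternatives is comparable to $\log n$. For small $\gamma$, each divergence is therefore at most one tenth of this logarithm. The diffusivities $(1+g)I$ are separated by at least $\gamma h^\beta$ in the supremum norm. By \cite[Theorem 2.5]{Tsy}, every estimator has error at least $\gamma h^\beta/2$, under one of these models, with probability at least $4/5-o(1)$. This completes the proof.
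\end{proof}

\end{document}
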